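# Compiling Multi-label Confidence Sets into Near-Optimal Hamming Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a multi-label classifier into a predictor of confidence sets. These sets can contain exponentially many labelsets, in which case no enumeration algorithm finishes quickly. A user who tolerates $r$ wrong labels out of $n$ only needs a list that comes within Hamming distance $r$ of every labelset in the set. Let $N_r$ be the length of the shortest such list. We show that a list close to this optimum can be compiled in randomized polynomial time, even when $N_r$ is exponential, provided that the loss is given by a smooth decomposable circuit with rational weights. For every fixed $\delta\in(0,1]$, our algorithm outputs a smooth decomposable circuit with $O(n/\delta)\,N_r^{1+\delta}$ models, which cover the confidence set at radius $(1+\delta)r$. The list can then be enumerated with polynomial delay and polynomial space. The degree of these polynomials depends on $\delta$. We also show that tractable loss minimization, which suffices for exact enumeration, does not suffice for this task unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

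## 1 INTRODUCTION

A conformal predictor answers with a **confidence set**, which contains the ground truth with a prescribed probability [Papadopoulos et al., 2002]. With $n$ labels, this set is a subset of $\{0,1\}^n$. Ledaguenel et al. [2026] separate two obstacles to computing it: the set may be hard to search, and it may be exponentially large. They remove the first obstacle for losses encoded by smooth decomposable circuits (sDNNF), by enumerating the set with polynomial delay. For the second, they propose as future work to compress confidence sets with circuits.

Exact compression is impossible in general, since a single linear inequality can require a decomposable circuit of superpolynomial size [de Colnet, 2020]. Nor would it shorten the list that the user has to examine. However, a large confidence set may consist of a few predictions together with their small variations. If $r$ wrong labels are acceptable, the natural output is an **$r$-cover**: a list of labelsets whose Hamming balls of radius $r$ contain the confidence set. The relevant measure of size is then the length $N_r$ of a shortest cover. It equals $1$ for a ball of radius $r$, however many labelsets this ball contains.

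We prove that near-optimal covers can be compiled for all the circuit encodings of Ledaguenel et al. [2026], with rational weights. For every fixed $\delta\in(0,1]$, a randomized polynomial-time algorithm outputs an sDNNF whose models form a $(1+\delta)r$-cover of size $O(n/\delta)\,N_r^{1+\delta}$ (Theorem 1). Two features of this statement matter.

- **The running time does not depend on $N_r$.** The cover can be exponentially long, and the algorithm never writes it down. In particular, it approximates the metric entropy $\ln N_r$ in polynomial time, up to the same slack in radius and size.
- **The radius is almost preserved.** The factor $2$ that is usual in clustering can make the problem vacuous. For $r=n/4$, the number $N_r$ can be exponential, while two complementary labelsets cover everything at radius $2r$.

The proof has two levels. We first compute near-optimal covers for parts of the circuit whose metric entropy is logarithmic. We then show that every labelset of the confidence set splits into so few such parts that naming them costs a small fraction of $\ln N_r$. The result is theoretical: the exponents are large, and we report no experiments.

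**Outline** Section 2 discusses related works and Section 3 fixes the notation. Section 4 states the main theorem and a hardness result. Section 5 shows how to find a poorly covered labelset. Section 6 uses this tool to compute covers of polynomial size, and Section 7 assembles them into a circuit. Section 8 concludes. One longer proof is given in Appendix A.

## 2 RELATED WORKS

The closest work is Ledaguenel et al. [2026], whose algorithms list every labelset of the confidence set. Guarantees that allow some wrong labels were considered by Lambrou and Papadopoulos [2016]. Lu et al. [2026] remove near-duplicates from explicitly listed conformal sets by exhaustive search. Without tolerance, Gopalan et al. [2010] approximate the solutions of a linear inequality by small branching programs.

Covering a set by $k$ balls is the $k$-center problem. On explicit sets, the farthest-first rule loses a factor $2$ in the radius [Gonzalez, 1985]. On implicit sets, Kumabe [2024] gives exact algorithms that are fixed-parameter tractable in $k$ and the radius, and Agarwal et al. [2024] summarize the answers to a fixed conjunctive query. Shida et al. [2024] study the related selection of diverse strings from an acyclic automaton. All these algorithms list their $k$ solutions. We know of no earlier algorithm that approximates exponentially large covering numbers of a decomposable circuit at a given positive radius.

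We borrow several techniques. Pricing distance by a multiplier, random coding and time sharing come from rate-distortion theory [Berger, 1971]. Section 6 uses multiplicative reweighting [Littlestone, 1988, Brönnimann and Goodrich, 1995] and majorities of a few samples [Li et al., 2002]. The tree partition of Section 7 is in the style of Frederickson [1997]. The problem in Section 5 is a circuit-constrained relative of the farthest string problem [Lanctot et al., 2003]. Our algorithm for it combines recursive greedy optimization [Chekuri and Pál, 2005], depth reduction [Valiant et al., 1983] and Bloom filters [Bloom, 1970].

## 3 PRELIMINARIES

A labelset is an assignment of the labels $\mathbf Y=\{Y_1,\dots,Y_n\}$, identified with the set of labels equal to $1$. We write $d$ for the Hamming distance.

### 3.1 CONFIDENCE SETS AND COVERS

Let $\mathbf a$ be the score vector of a test input, $\ell$ a loss, and $\tau$ the threshold calibrated for a miscoverage rate $\epsilon$. The confidence set is $C=\{y:\ell(\mathbf a,y)\le\tau\}$. If calibration and test samples are exchangeable, it contains the ground truth with probability at least $1-\epsilon$.

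**Definition 1** (Cover). *An $r$-cover of $X\subseteq\{0,1\}^V$ is a set $\mathcal L\subseteq\{0,1\}^V$ such that $d(x,\mathcal L)\le r$ for all $x\in X$. Its minimum size is $N_r(X)$.*

The elements of a cover need not belong to $X$.

### 3.2 CIRCUIT LOSSES

An sDNNF is a circuit of $\wedge$-nodes and $\vee$-nodes over literals [Darwiche and Marquis, 2002]. The children of a $\wedge$-node have disjoint sets of variables, and the children of a $\vee$-node have equal sets of variables.

**Definition 2** (Circuit loss). *A circuit loss is given by an sDNNF $\kappa$ on $\mathbf Y$ and auxiliary variables $\mathbf Z$, with a rational cost for each literal. Costs may depend on $\mathbf a$. The loss of $y$ is the least total cost of a model of $\kappa$ that extends $y$, and $+\infty$ if there is none.*

With costs and thresholds given as rational numbers, this includes the modular losses, filtered losses and sDNNF weighted functional encodings of Ledaguenel et al. [2026]. It also includes their semantic conditioning, which is a filtered loss with a shifted threshold. Their Proposition 3 minimizes a modular loss over the models of an sDNNF in linear time. Their Corollary 4 enumerates the models below a threshold with delay $O(n|\kappa|)$, by a depth-first search that uses polynomial space.

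After standard transformations, $\kappa$ has fan-in two, contains no constants and mentions every variable, and the costs and $\tau$ are integers. We assume $C\neq\emptyset$, which can be tested. We write $M$ for the bit size of the input. By padding, $M$ is at least $2n$, at least the number of nodes, and larger than any required constant depending on $\delta$.

### 3.3 PIECES

**Definition 3** (Piece). *A piece is a tree obtained by unfolding $\kappa$ from a node $g$. Each of its nodes is a literal, a $\wedge$-node with both children, a $\vee$-node with one child, or a **hole**, which is left unexpanded. The **type** of the piece is $p=(g,H)$, where $H$ is its set of holes. Its **cost** is the sum of the costs of its literals, holes excluded.*

By decomposability, a node occurs at most once in a piece. By smoothness, a piece of type $(g,H)$ assigns exactly the variables of $g$ that do not occur below a hole. Let $V_p$ be the labels among them, and let $y(\pi)\in\{0,1\}^{V_p}$ be the assignment made by a piece $\pi$. We define
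$$X(p,t)=\{y(\pi):\pi\text{ has type }p\text{ and cost at most }t\}.$$
Thus $C=X((\mathrm{root},\emptyset),\tau)$.

A piece rooted at $h$ can be **glued** into a hole $h$ of another piece. The result is a piece whose type depends only on the two types and on $h$. Costs add, and the two assignments have disjoint domains. The reverse operation **splits** a piece at one of its nodes.

**Remark 1.** *Exponentials and logarithms are evaluated to polynomially many bits. Every test and rounding step that involves them leaves room for this error. Random choices are made up to an exponentially small statistical error.*

## 4 ENUMERATION WITH TOLERANCE

**Theorem 1.** *Fix $\delta\in(0,1]$. There is a randomized polynomial-time algorithm that takes a circuit loss, a threshold $\tau$ and an integer $1\le r\le n$, and outputs an sDNNF $\hat\kappa$ on $\mathbf Y$ and a number $\hat N$. With probability at least $1-2^{-n}$, the set $\mathcal L$ of models of $\hat\kappa$ is a $(1+\delta)r$-cover of $C$, and*
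$$|\mathcal L|\le\hat N\le\max\bigl\{N_r(C)^{1+\delta},\ O(n/\delta)\,N_r(C)\bigr\}.$$

The proof is completed in Section 7.4.

**Corollary 2.** *In the setting of Theorem 1:*

1. *$\mathcal L$ can be enumerated without repetition, with polynomial delay and polynomial space. A nearest element of $\mathcal L$ to a given labelset can be found in polynomial time.*
2. *Under exchangeability, the ground truth is within distance $(1+\delta)r$ of $\mathcal L$ with probability at least $1-\epsilon-2^{-n}$.*
3. *With probability at least $1-2^{-n}$,*
$$\ln N_{(1+\delta)r}(C)\le\ln\hat N\le(1+\delta)\ln N_r(C)+\ln(n/\delta)+O(1).$$

*Proof.* For the first item, apply the results recalled in Section 3.2 to $\hat\kappa$, noting that the distance to a fixed labelset is modular. The second is a union bound. The third holds because $N_{(1+\delta)r}(C)\le|\mathcal L|$. □

Exact enumeration only requires that the loss can be minimized over the extensions of any partial assignment [Ledaguenel et al., 2026, Proposition 1]. This condition cannot replace the circuit in Theorem 1.

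**Proposition 3.** *Let $\ell(y)=\sum_{i<j}\mu_{ij}y_iy_j$, where the binary matrix $\mu$ is part of the input, and let $\tau=0$. This loss can be minimized under any partial assignment in time $O(n^2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no bounded-error algorithm enumerates an $O(r)$-cover of $C$ of size $(nN_r(C))^{O(1)}$ with polynomial preprocessing and delay.*

*Proof.* The minimum is reached by setting all free labels to $0$. The set $C$ consists of the independent sets of the graph $\mu$. Let $s$ be their maximum size.

If $r\ge s$, then $N_r(C)=1$, so a correct run ends within a fixed polynomial time. Conversely, if a correct run ends within that time, then $2^s\le|C|\le n^{O(1)}(n+1)^{O(r)}$, so $s=O(r\log n)$. Trying every $r$ therefore approximates $s$ within a factor $O(\log n)$. This is NP-hard even for the factor $n^{1/2}$ [Zuckerman, 2007]. □

## 5 POORLY COVERED LABELSETS

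For a distribution $q$ on $\{0,1\}^{V_p}$ and $\beta>0$, we measure how well $q$ covers $x$ by
$$Z_{q,\beta}(x)=\mathbb E_{c\sim q}\,e^{-\beta d(x,c)}.$$
We need to minimize this function approximately over $X(p,t)$. For $w\in\mathbb R^K$, write $\operatorname{lse}(w)=\ln\sum_je^{w_j}$. In set expressions, a piece $\pi$ stands for the set $y(\pi)$.

**Lemma 4.** *Fix $\eta\in(0,1)$. The input consists of labelsets $c_1,\dots,c_K$, a vector $w\in\mathbb R^K$, and rationals $\alpha>0$ and $B\ge1$ with $\alpha|c_j|\le B$ for all $j$. Put $o(x)=(\alpha|x\cap c_j|)_{j\le K}$. In time $e^{O(B)}$ times a polynomial, one can compute a random pool of pieces with the following property.*

*Let $\pi^*$ be any fixed piece with at most two holes and $\alpha|\pi^*|\le B$. With probability at least $1/2$, the pool contains a piece $\pi$ of the same type such that $|\pi|=|\pi^*|$, $\operatorname{cost}(\pi)\le\operatorname{cost}(\pi^*)$ and*
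$$\operatorname{lse}(w+o(\pi))\le\operatorname{lse}(w+o(\pi^*))+\eta B.$$

*Proof.* See Appendix A. □

**Proposition 5.** *Fix $\gamma\in(0,1]$. The input consists of a type $p$ with at most two holes, a cost bound $t$, a rational $\beta>0$, an integer $T\ge3/\gamma$, a number $\theta\in[e^{-2T},1]$ and an explicit distribution $q$. In time $e^{O(T)}$ times a polynomial, a randomized algorithm returns either "none" or some $x\in X(p,t)$ with $Z_{q,\beta}(x)\le\theta$. If some $x^*\in X(p,t)$ has $Z_{q,\beta}(x^*)<\theta e^{-\gamma T}$, it returns "none" with probability at most $2^{-M}$.*

*Proof.* Let $c^*$ be a point of the support of $q$ nearest to $x^*$, and let $D=d(x^*,c^*)$. The algorithm tries all values of $c^*$ and $D$. By flipping labels, assume $c^*=\emptyset$, so that $|x^*|=D$.

Put $\beta'=\min(\beta,3T/D)$, with $\beta'=\beta$ if $D=0$. If $\beta'<\beta$, then $Z_{q,\beta'}(x^*)\le e^{-3T}$. Hence $Z_{q,\beta'}(x^*)\le\theta e^{-\gamma T}$ in all cases.

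Let $c_1,\dots,c_K$ be the support points with $\beta'|c_j|\le6T$. Set $\alpha=2\beta'$, $B=12T$ and $w_j=\ln q(c_j)-\beta'|c_j|$. For $|x|=D$, these points contribute exactly $\exp(\operatorname{lse}(w+o(x))-\beta'D)$ to $Z_{q,\beta'}(x)$. The other points contribute at most $e^{-3T}\le\theta e^{-T}$.

Apply Lemma 4 with $\eta=\gamma/24$. With probability at least $1/2$, the pool yields $x\in X(p,t)$ with
$$Z_{q,\beta}(x)\le Z_{q,\beta'}(x)\le\theta e^{-\gamma T/2}+\theta e^{-T}\le\theta/2.$$
We draw $M$ independent pools and test their elements. □

## 6 COVERS OF POLYNOMIAL SIZE

### 6.1 BOOSTING WITH MAJORITIES

Good centers may lie outside the set to be covered. We build them as coordinatewise majorities of labelsets found earlier.

**Lemma 6.** *For every $\zeta>0$ there are an odd integer $k$ and an integer $J$ with the following property. Let $P_1,\dots,P_{2^J}$ be distributions on $\{0,1\}^V$, and let $c^\circ\in\{0,1\}^V$ satisfy $\mathbb E_{P_s}d(x,c^\circ)\le\rho$ for all $s$. Then there are an index $s$ and a majority $c$ of a $k$-tuple of points from the supports of $P_1,\dots,P_{s-1}$ such that*
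$$\mathbb E_{P_s}d(x,c)\le\mathbb E_{P_s}d(x,c^\circ)+\zeta\rho.$$

*Proof.* By flipping labels, assume $c^\circ=\emptyset$. For a dyadic interval $I$ of indices, let $m_I\in[0,1]^V$ be the mean of the uniform mixture of the $P_s$, $s\in I$. Then $\|m_I\|_2^2\le\|m_I\|_1\le\rho$. If $I'$ and $I''$ are the first and second halves of $I$, then
$$\tfrac12\bigl(\|m_{I'}\|_2^2+\|m_{I''}\|_2^2\bigr)-\|m_I\|_2^2=\tfrac14\|m_{I'}-m_{I''}\|_2^2.$$
Averaging within each level and summing over the $J$ levels gives an interval with $\|m_{I'}-m_{I''}\|_2^2\le4\rho/J$.

Let $c$ be the majority of $k$ independent samples from the mixture over $I'$. Put $g_i=\Pr[c_i=1]$ and $u_i=m_{I'}(i)$. Markov's inequality gives $g_i\le2u_i$, so $\|g\|_2^2\le2\rho$. For $u_i<1/2$, Chebyshev's inequality gives $g_i\le4u_i/(k(1-2u_i)^2)$. Multiplying the two bounds shows that $g_i(1-2u_i)\le u_i\sqrt{8/k}$, which also holds for $u_i\ge1/2$.

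Averaged over $c$ and over $s\in I''$, the excess distance is
$$\sum_ig_i(1-2m_{I''}(i))=\sum_ig_i(1-2u_i)+2\langle g,m_{I'}-m_{I''}\rangle\le\rho\sqrt{8/k}+\rho\sqrt{32/J}.$$
This is at most $\zeta\rho$ when $k$ and $J$ are large enough. □

Algorithm 1 uses a gain function $G(x,c)\in[0,1]$ and a subroutine FIND. Given a distribution $q$, this subroutine either stops the whole algorithm or returns $x\in X$ with $\mathbb E_{c\sim q}G(x,c)\le\theta$.

**Algorithm 1** Boosting with majorities

```
1:  S ← {any element of X}
2:  for each phase s = 1, 2, ... do
3:      F ← majorities of all k-tuples from S
4:      give weight 1 to every c in F
5:      repeat R = ⌈3n/θ⌉ times
6:          q ← distribution on F proportional to the weights
7:          x ← FIND(q)
8:          multiply the weight of every c in F by 1 + G(x, c)
9:      P_s ← empirical distribution of the R points found
10:     add these points to S
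```

**Lemma 7.** *If phase $s$ is completed, then $\mathbb E_{P_s}G(x,c)\le2\theta$ for every majority $c$ of $k$ points found in earlier phases.*

*Proof.* Each round multiplies the total weight by at most $1+\theta$, and $|F|\le2^n$. Since $1+G\ge2^G$, the final weight of $c$ is at least $2^{R\,\mathbb E_{P_s}G(x,c)}$ and at most $2^ne^{\theta R}$. Thus $\mathbb E_{P_s}G(x,c)\le n/R+\theta/\ln2\le2\theta$. □

For fixed $k$, the work outside FIND is polynomial in $n$, $1/\theta$ and the number of phases.

### 6.2 FIXED RADIUS

**Proposition 8.** *Fix a rational $\sigma\in(0,1/2]$. Given a rational $r\ge1$ and an integer $N\ge1$, a randomized algorithm running in time $(MN)^{O(1)}$ either reports that $N_r(C)>N$, or returns a $(1+4\sigma)r$-cover of $C$ of size $O(nN/\sigma)$. It errs with probability at most $(MN)^{O(1)}2^{-M}$.*

*Proof.* Put $r_1=(1+2\sigma)r$, $G(x,c)=\mathbf 1[d(x,c)\le r_1]$ and $\theta=\sigma/(9N)$. Take $k,J$ from Lemma 6 with $\zeta=\sigma$. Run Algorithm 1 on $C$ for $2^{J+1}N$ phases.

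To implement FIND, draw a list $\mathcal L$ of $K=\lceil(n+1)/\theta\rceil$ samples from $q$. Apply Proposition 5 to the uniform distribution on this list, with $\gamma=\sigma/2$, $T=\lceil6\ln(2K)/\sigma\rceil$, $\beta=T/r_1$ and threshold $e^{-T}/(2K)$.

- If the answer is "none", stop and output $\mathcal L$. Barring an error, every $x\in C$ satisfies $\beta d(x,\mathcal L)\le T+\gamma T+\ln(2K)$. Hence $d(x,\mathcal L)\le(1+\sigma)r_1\le(1+4\sigma)r$.
- If a point $x$ is returned, then $d(x,\mathcal L)>r_1$. Return $x$ if $\mathbb E_qG(x,c)\le\theta$, and otherwise draw a new list.

A new draw is needed only when the list misses a ball of $q$-mass above $\theta$. This has probability at most $2^ne^{-\theta K}\le1/2$, so we may give up after $M$ draws.

If all phases are completed, report $N_r(C)>N$. Suppose that this report is wrong. Then some ball of radius $r$, with center $c^\circ$, has mass at least $1/N$ under the average of the $P_s$. So at least $2^J$ phases give it mass at least $1/(2N)$. Apply Lemma 6 to these distributions conditioned on the ball.

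We obtain a phase $s$ and a majority $c$ of earlier points whose conditional expected distance is at most $(1+\sigma)r$. By Markov's inequality, this distance is at most $r_1$ with conditional probability at least $\sigma/2$. Hence $\mathbb E_{P_s}G(x,c)\ge\sigma/(4N)>2\theta$, contradicting Lemma 7. □

### 6.3 VARIABLE RADIUS

When covers of several pieces are combined, the best way to share the radius depends on the labelset to be covered. We therefore put a price $\beta$ on distance.

**Definition 4.** *For a nonempty set $X\subseteq\{0,1\}^V$, let*
$$\varphi_\beta(X)=\max_P\ \min_{c\in\{0,1\}^V}\ -\ln\mathbb E_{x\sim P}\,e^{-\beta d(x,c)},$$
*where $P$ ranges over the distributions on $X$.*

**Lemma 9.** *The function $\varphi_\beta$ is nonnegative, monotone under inclusion, and zero on singletons. Moreover,*
$$\varphi_\beta(X\times X')\ge\varphi_\beta(X)+\varphi_\beta(X')\qquad\text{and}\qquad\varphi_\beta(X)\le\ln N_r(X)+\beta r.$$

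*Proof.* The first three claims follow from the definition. For a product, use the product of two optimal distributions, under which the expectation factorizes. For the last bound, every $P$ gives mass at least $1/N_r(X)$ to some ball of radius $r$. □

**Proposition 10.** *Fix $\gamma$ such that $1/\gamma$ is a positive integer, and put $T=\lceil10\ln M\rceil/\gamma$. Let $X=X(p,t)$ be nonempty, where $p$ has at most two holes. Given a rational $\beta>0$ and an integer $1\le v\le T$, a randomized polynomial-time algorithm returns one of two answers:*

- *"hard", in which case $\varphi_\beta(X)\ge v$;*
- *a **code** $c_1,\dots,c_K\in\{0,1\}^{V_p}$ such that every $x\in X$ has an index $j$ with $\ln j+\beta d(x,c_j)\le v+3\gamma T$.*

*The answer "hard" is always correct. The probability of returning an incorrect code is at most $M^{O(1)}2^{-M}$.*

*Proof.* Put $G(x,c)=e^{-\beta d(x,c)}$ and $\theta=e^{-v-\gamma T}$. Take $k,J$ from Lemma 6 with $\zeta=\gamma/4$. Run Algorithm 1 for $\lceil2^{J+1}e^v\rceil$ phases, with Proposition 5 as FIND. This takes polynomial time because $T=O(\log M)$.

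Suppose that FIND answers "none" on $q$. Barring an error, $Z_{q,\beta}(x)\ge e^{-v-2\gamma T}$ for all $x\in X$. So each $x$ has a distance $\rho$ such that the points at distance $\rho$ from $x$ have $q$-mass
$$u\ge e^{-v-2\gamma T+\beta\rho}/(n+1).$$
Draw $c_1,c_2,\dots$ independently from $q$. Except with probability $e^{-2M}$, one of these points appears at an index $j\le\lceil2M/u\rceil\le3M/u$. Then
$$\ln j+\beta\rho\le v+2\gamma T+\ln(3M(n+1))\le v+3\gamma T.$$
We take a union bound over the at most $2^n$ points $x$, and output the first $\lceil e^{v+3\gamma T}\rceil$ samples.

If all phases are completed, answer "hard". Suppose that $\varphi_\beta(X)<v$. Applying Definition 4 to the average of the $P_s$ gives a point $c^\circ$ of average gain above $e^{-v}$. So at least $2^J$ phases satisfy $Z_s:=\mathbb E_{P_s}G(x,c^\circ)\ge e^{-v}/2$. For these phases, define $P'_s(x)=P_s(x)G(x,c^\circ)/Z_s$. The relative entropy of $P'_s$ with respect to $P_s$ is nonnegative, which gives
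$$\beta\,\mathbb E_{P'_s}d(x,c^\circ)\le-\ln Z_s\le2T.$$
Apply Lemma 6 to the $P'_s$ with $\rho=2T/\beta$. For the resulting $s$ and $c$, Jensen's inequality yields
$$\mathbb E_{P_s}G(x,c)=Z_s\,\mathbb E_{P'_s}e^{-\beta(d(x,c)-d(x,c^\circ))}\ge\tfrac12e^{-v-\gamma T/2}>2\theta.$$
This contradicts Lemma 7. □

## 7 COVERS OF ARBITRARY SIZE

Throughout this section, $N=N_r(C)$ and
$$\sigma=\frac1{\lceil8/\delta\rceil},\qquad\gamma=\frac{\sigma^4}{65},\qquad T=\frac{\lceil10\ln M\rceil}{\gamma}.$$
We only use types $(g,H)$ that have at least one piece and satisfy $|H|\le2$ and $g\notin H$. There are $O(M^3)$ of them.

### 7.1 ESTIMATING THE COVERING NUMBER

The algorithm tries the integers $\Lambda=T/\sigma,\ T/\sigma+1,\dots$ as estimates of $\ln N$. For each of them, it uses the prices
$$\mathcal B=\{j\sigma\Lambda/r:1\le j\le\sigma^{-2}\}.$$

For each type $p$ and each $\beta\in\mathcal B$, let $t(p,\beta,0)$ be the least cost of a piece of type $p$, computed bottom-up. For $1\le v\le T$, run Proposition 10 with a cost bound that no piece exceeds. If it returns a code, keep this code and set $t(p,\beta,v)=+\infty$.

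Otherwise, use binary search to find an integer $t(p,\beta,v)$ at which the answer is "hard", while a code is returned at $t(p,\beta,v)-1$. Keep that code. Below the least cost, the empty code is used. This search does not require the answers to be monotone.

Barring errors, two properties hold.

- **(P1)** If $t=t(p,\beta,v)$ is finite, then $X(p,t)\neq\emptyset$ and $\varphi_\beta(X(p,t))\ge v$.
- **(P2)** If $v\ge1$ and $\pi$ has type $p$ and cost below $t(p,\beta,v)$, then the kept code has a word $c_j$ with $\ln j+\beta d(y(\pi),c_j)\le v+3\gamma T$.

A **skeleton** is a tree of types $p_1,\dots,p_m$. Its top type is rooted at the root of $\kappa$, and each type has one child rooted at each of its holes. Define
$$U_\beta=\max\Bigl\{\sum_iv_i\ :\ (p_i)\text{ is a skeleton},\ v_i\in\{0,\dots,T\},\ \sum_it(p_i,\beta,v_i)\le\tau\Bigr\}.$$

**Lemma 11.** *The number $U_\beta$ is computable in polynomial time, and $U_\beta\le\ln N+\beta r$.*

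*Proof.* A skeleton has at most $M$ types, so $\sum_iv_i\le MT$. For each node $g$ and each value of this sum, compute the least total threshold of a skeleton rooted at $g$. This is a bottom-up dynamic program in which each step combines at most two earlier entries.

For a feasible skeleton, the sets $V_{p_i}$ partition $\mathbf Y$. Gluing shows that $\prod_iX(p_i,t(p_i,\beta,v_i))\subseteq C$. By (P1) and Lemma 9, $\sum_iv_i\le\varphi_\beta(C)\le\ln N+\beta r$. □

We **accept** $\Lambda$ if $U_\beta\le\Lambda+\beta r$ for all $\beta\in\mathcal B$. Every $\Lambda\ge\ln N$ is accepted. From now on, $\Lambda$ is the first accepted value, so $\Lambda\le\max(T/\sigma,n)$.

### 7.2 BUILDING THE CIRCUIT

The **words** of type $p$ are the entries of the at most $|\mathcal B|T$ codes kept for $p$. The $j$-th word of a code has **length** $\lceil\ln j\rceil+\gamma T$. The second term pays for naming the type and the code.

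Put $\lambda^*=\lfloor(1+4\sigma)\Lambda\rfloor$. For each node $g$ of $\kappa$ and each integer $0\le\lambda\le\lambda^*$, create a node
$$[g,\lambda]=\bigvee\Bigl(c\wedge\bigwedge_{h\in H}[h,\lambda_h]\Bigr).$$
The disjunction ranges over types $(g,H)$, words $c$ of that type, and integers $\lambda_h\ge0$ with $\operatorname{length}(c)+\sum_h\lambda_h\le\lambda$. A word is read as a conjunction of literals. Let $\hat\kappa=[\mathrm{root},\lambda^*]$. After constants are propagated, this is an sDNNF on $\mathbf Y$ of polynomial size.

**Lemma 12.** *The node $[g,\lambda]$ has at most $e^\lambda$ models on the labels below $g$.*

*Proof.* We use induction on $g$. There are at most $M^2$ choices of $H$. There are at most $(\lambda^*+1)^3\le M^6$ choices of a word length $l$ and of the integers $\lambda_h$. A type has at most $|\mathcal B|Te^{l-\gamma T}\le M^2e^{l-\gamma T}$ words of length $l$. Hence the number of models is at most $M^{10}e^{\lambda-\gamma T}\le e^\lambda$. □

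### 7.3 COVERAGE

**Lemma 13.** *If (P1) and (P2) hold, every $x\in C$ is within distance $r'=(1+2\sigma)r$ of a model of $\hat\kappa$.*

*Proof.* Fix a piece $\Pi$ of type $(\mathrm{root},\emptyset)$ and cost at most $\tau$ with $y(\Pi)=x$. For a piece $\pi$ of type $p$, let $v_\beta(\pi)$ be the largest $v\le T$ such that $t(p,\beta,v)\le\operatorname{cost}(\pi)$. Whenever $\Pi$ is split into pieces $\pi_i$ with at most two holes each, the definition of $U_\beta$ gives
$$\sum_iv_\beta(\pi_i)\le U_\beta\le\Lambda+\beta r\le2\Lambda/\sigma\qquad(\beta\in\mathcal B).\tag{1}$$
Call $\pi$ **heavy** if $v_\beta(\pi)=T$ for some $\beta\in\mathcal B$, and **light** otherwise.

*Step 1: splitting into few light pieces.* First split $\Pi$ into single nodes, each with its children as holes. The type of such a piece allows only one assignment, so the piece is light by (P1). Then repeatedly glue two adjacent pieces, as long as the result is light and has at most two holes. This ends with a tree of light pieces $\pi_1,\dots,\pi_m$, of maximum degree three.

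At most $(m-1)/2$ of these pieces have two holes. Hence at least $(m-1)/2$ edges of the tree have a lower end with at most one hole. Gluing along such an edge gives a piece with at most two holes, which must be heavy. The edges of the tree can be partitioned into three matchings, so at least $(m-1)/6$ of these edges are pairwise disjoint.

Glue along these disjoint edges, apply (1) to the resulting split, and sum over $\beta$. We obtain $T(m-1)/6\le2\Lambda/\sigma^3$. Since $\Lambda\ge T$,
$$m\le\frac{13\Lambda}{\sigma^3T}.\tag{2}$$

*Step 2: one description for each price.* Each $\pi_i$ is light, so (P2) applies with $v=v_\beta(\pi_i)+1$. It gives a word of length $l_{i,\beta}$ at distance $\rho_{i,\beta}$ from $y(\pi_i)$, with
$$l_{i,\beta}+\beta\rho_{i,\beta}\le v_\beta(\pi_i)+5\gamma T.$$
In particular $l_{i,\beta}\le2T$. By (2), $5\gamma Tm\le\sigma\Lambda$. Together with (1), this gives
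$$\sum_i(l_{i,\beta}+\beta\rho_{i,\beta})\le(1+\sigma)\Lambda+\beta r\qquad(\beta\in\mathcal B).\tag{3}$$

*Step 3: mixing the prices.* Consider the linear program that chooses, for each $i$, a distribution over the words of Step 2. It minimizes the expected total length, subject to an expected total distance of at most $r'$.

For the largest price $\bar\beta=\Lambda/(\sigma r)$, inequality (3) gives $\sum_i\rho_{i,\bar\beta}\le r+\sigma(1+\sigma)r\le r'$. So the program is feasible. By duality, its value is $\max_{b\ge0}(\Psi(b)-br')$, where
$$\Psi(b)=\sum_i\min_{\beta\in\mathcal B}(l_{i,\beta}+b\rho_{i,\beta}).$$
If $b\le\bar\beta$, some $\beta\in\mathcal B$ satisfies $b\le\beta\le b+\sigma\Lambda/r$, and (3) gives $\Psi(b)\le(1+2\sigma)\Lambda+br$. If $b>\bar\beta$, the words for $\bar\beta$ give $\Psi(b)\le(1+\sigma)\Lambda+\bar\beta r+(b-\bar\beta)r'$. In both cases $\Psi(b)-br'\le(1+2\sigma)\Lambda$.

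The feasible region is a product of simplices cut by one inequality. An optimal vertex therefore selects a single word for every piece except possibly one, for which it mixes two words. For that piece, take the nearer word. The total distance is then at most $r'$, and the total length is at most
$$(1+2\sigma)\Lambda+2T\le(1+4\sigma)\Lambda.$$
The selected words together form a model of $\hat\kappa$, as seen by taking $\lambda_h$ to be the total length of the words below $h$. □

### 7.4 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.* By Lemmas 12 and 13, the models of $\hat\kappa$ form an $r'$-cover of size at most $e^{\lambda^*}$.

If $\Lambda>T/\sigma$, then $\Lambda-1$ was rejected, so $\Lambda-1<\ln N$. As $\Lambda-1\ge1/\sigma$,
$$\lambda^*\le(1+4\sigma)(1+\sigma)\ln N\le(1+\delta)\ln N.$$
We output $\hat\kappa$ and $\hat N=e^{\lambda^*}$.

If $\Lambda=T/\sigma$, then $N_{r'}(C)\le e^{\lambda^*}=M^{O(1)}$. Run Proposition 8 with radius $r'$ and guesses $1,2,4,\dots$, up to $2e^{\lambda^*}$. It returns a list at a guess below $2N_{r'}(C)\le2N$. This list has size $O(nN/\delta)$ and covers $C$ at radius $(1+4\sigma)(1+2\sigma)r\le(1+\delta)r$. We output it as a disjunction of labelsets, with its size as $\hat N$.

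There are polynomially many calls to Propositions 8 and 10, each of polynomial cost. The total error probability is $M^{O(1)}2^{-M}\le2^{-M/2}\le2^{-n}$. □

**Remark 2.** *The binary words of length $n$ accepted by a nondeterministic automaton, or generated by a context-free grammar, form the models of an sDNNF of polynomial size. Theorem 1 with zero costs therefore applies to these languages as well.*

## 8 CONCLUSION

For circuit losses, an exponentially large confidence set can be compiled in randomized polynomial time into a Hamming cover of nearly optimal radius and size. The conformal guarantee carries over up to the chosen tolerance and an exponentially small error, and the flashlight method enumerates the cover. Tractable minimization alone does not give such a result, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Several questions remain. We do not know whether the slack in the radius or in the exponent can be removed, or whether randomness is needed. Our covers may contain labelsets that violate the prior knowledge, and it would be useful to compete with the best cover made of valid labelsets. Finally, a practical version would need a much faster replacement for Lemma 4.

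## A PROOFS

This appendix proves Lemma 4 and uses its notation. Hidden constants depend on $\eta$. The **mass** of a set $x$ is $\alpha|x|$.

The algorithm splits a piece in two. It optimizes the first part against a guessed sketch of the second, and then the second part against a sketch of the first result. The sketches shrink with the depth, so that only $e^{O(B)}$ subproblems arise.

### A.1 BALANCED SPLITS

Put $B_i=B(2/3)^{\lfloor i/2\rfloor}$. Let $L\ge0$ be the least even integer with $B_L\le\max(\alpha,\eta)$. Then $L=O(\log(2B))$. An **address** of depth $i\le L$ is a string $u\in\{1,2\}^i$.

**Lemma 14.** *There are pieces $\pi_u$ with at most three holes such that $\pi^*$ is the piece at the empty address and, at depths below $L$, $\pi_u$ is obtained by gluing $\pi_{u2}$ into $\pi_{u1}$. At depth $i<L$, each piece has mass at most $B_i$. At depth $L$, each piece has mass at most $\eta$ or satisfies $|\pi_u|\le1$.*

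*Proof.* At an even depth, consider a piece with at most two holes and $s=|\pi_u|\ge2$. Walk down from its root, always towards a child whose subtree sets the most labels to $1$. Stop when the subtree sets at most $2s/3$ labels to $1$. It then sets more than $s/3$. Splitting there gives two pieces of size at most $2s/3$, with at most three holes each.

At an odd depth, consider a piece with three holes. A lowest node with at least two holes below it has exactly two. Splitting there gives two pieces with two holes each.

In all other cases, split at the root, so that $\pi_{u1}$ is a single hole and $\pi_{u2}=\pi_u$. By induction, the mass at depth $i$ is at most $\max(\alpha,B_i)$. The choice of $L$ gives the stated bounds. □

### A.2 SKETCHES

Sketches are only needed when $L>0$, in which case $\alpha<B$.

**Lemma 15.** *Let $0<\xi\le1$, $0<b\le B$ and $\Gamma=3b+L+\ln(40/\xi)$. One can draw a random family $\mathcal F\subseteq[0,2b]^K$ with*
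$$\ln|\mathcal F|=O\bigl(\Gamma\xi^{-2}\ln(eB/(\xi b))\bigr)$$
*and the following property. Fix $w'\in\mathbb R^K$ and a set $x$ of mass at most $b$. With probability at least $1-2^{-L-2}$, some $f\in\mathcal F$ satisfies*
$$\bigl|\operatorname{lse}(w'+f+o(z))-\operatorname{lse}(w'+o(x)+o(z))\bigr|\le2\xi b\tag{4}$$
*simultaneously for all sets $z$ of mass at most $b$.*

*Proof.* Put $s=\xi b/(2B)$, $Q=\lceil12\Gamma/(\xi^2s)\rceil$ and $m=sQ$. Take $Q$ buckets, and link each label to each bucket independently with probability $\vartheta=\xi\alpha/(2B)$. Let $h(x)$ be the set of buckets linked to some element of $x$.

For every set $A$ of at most $2m$ buckets, the family contains the vector $f^A$ defined by $f^A_j=(b/m)|A\cap h(c_j)|$. There are at most $(eQ/(2m))^{2m}=(eB/(\xi b))^{2m}$ such sets, and $m\le12\Gamma/\xi^2+1$.

We choose $A=h(x)$ and $f=f^A$. Each bucket lies in $A$ with probability at most $\vartheta|x|\le s$. By the Chernoff bound, $|A|>2m$ has probability at most $e^{-m/3}\le e^{-\Gamma}$.

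The probability that a bucket lies in $h(x)\cap h(c_j)$ differs from $\vartheta|x\cap c_j|$ by at most $\vartheta^2|x||c_j|\le\xi s/2$. Therefore $|\mathbb Ef_j-o(x)_j|\le\xi b/2$. The count $|A\cap h(c_j)|$ is binomial with mean at most $m$. By Bernstein's inequality, it deviates from its mean by more than $\xi m/2$ with probability at most $2e^{-\xi^2m/12}\le2e^{-\Gamma}$.

Call $j$ bad if $|f_j-o(x)_j|>\xi b$, and let $\omega$ be the distribution on indices proportional to $e^{w'_j}$. By Markov's inequality, the bad indices have $\omega$-probability above $(\xi/3)e^{-3b}$ with probability at most $6e^{3b-\Gamma}/\xi$. The two failure probabilities sum to at most $7e^{3b-\Gamma}/\xi\le2^{-L-2}$.

Assume that neither failure occurs, and take any $z$ of mass at most $b$. Let $S_1=\mathbb E_\omega e^{f_j+o(z)_j}$ and $S_2=\mathbb E_\omega e^{o(x)_j+o(z)_j}$. All these exponentials lie in $[1,e^{3b}]$. Separating the bad indices gives
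$$S_1\le e^{\xi b}S_2+\tfrac\xi3e^{-3b}(e^{3b}-1)\le e^{\xi b}S_2+\xi b\le e^{2\xi b}S_2.$$
The same holds with $S_1$ and $S_2$ exchanged, which proves (4). □

### A.3 TABLES

Put $\xi_i=\eta/(100(i+1)^2)$. The **scales** at depth $i<L$ are the numbers $b=B2^{-j}$ with $0\le j\le i$ and $b\le2B_i$. For every address of depth $i+1$, independently draw one family from Lemma 15 for each scale at depth $i$, with $\xi=\xi_i$. Write $\mathcal F_u$ for the union of the families drawn at address $u$.

A **context** at $u$ is the vector $w$ plus one vector of $\mathcal F_{u'}$ for each nonempty prefix $u'$ of $u$. By Lemma 15, the logarithm of the number of ways to choose these vectors is
$$O\Bigl(\sum_{i<L}(i+1)^5(B_i+L)\Bigr)=O(B+L^7)=O(B).\tag{5}$$

For each address $u$ and each context $w'$ at $u$, we compute a table $\mathcal T(u,w')$ of pieces with at most three holes and mass at most $B$. Write $\Phi_{w'}(z)=\operatorname{lse}(w'+o(z))-\operatorname{lse}(w')$. This number lies in $[0,\alpha|z|]$.

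**At depth $L$.** For each label $Y$, round $\Phi_{w'}(\{Y\})$ to a nonnegative multiple of $\eta\alpha/8$, with error at most $\eta\alpha/8$. For every type, size and sum of rounded values, keep a cheapest piece.

There are $O(n/\eta)$ possible sums, so this is a polynomial dynamic program on $\kappa$. Literals and single holes are the base cases. A $\vee$-node takes the best entry of its children. A $\wedge$-node tries every division of the holes, the size and the sum between its children.

**At smaller depths.** Consider all gluings of a piece of $\mathcal T(u2,w'+f')$ into a piece of $\mathcal T(u1,w'+f)$, for all $f\in\mathcal F_{u1}$ and $f'\in\mathcal F_{u2}$. Discard those with more than three holes or with mass above $B$. Round $\Phi_{w'}$ to a multiple of $\chi=\eta2^{-L}/20$, with error at most $\chi$. For every type, size and rounded value, keep a cheapest piece.

The pool is the table at the empty address with context $w$. Each table has size polynomial in $M$ and $B$, and there are $B^{O(1)}$ addresses up to a constant factor. By (5), the running time is $e^{O(B)}$ times a polynomial.

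### A.4 CORRECTNESS

*Proof of Lemma 4.* Fix the pieces $\pi_u$ of Lemma 14. We visit the addresses depth first, assigning a context $w'$ to each address $u$, starting from $w$. We find a piece $z_u\in\mathcal T(u,w')$ with the type and size of $\pi_u$, no greater cost, and
$$\Phi_{w'}(z_u)\le\Phi_{w'}(\pi_u)+E_u,$$
where the errors $E_u$ are defined below.

*Depth $L$.* Let $z$ be a set with $|z|=|\pi_u|$. If $|z|\le1$, then $\Phi_{w'}(z)=\sum_{Y\in z}\Phi_{w'}(\{Y\})$. Otherwise $\alpha|z|\le\eta$. Let $\omega$ be proportional to $e^{w'_j}$. By Hoeffding's lemma, both $\Phi_{w'}(z)$ and $\sum_{Y\in z}\Phi_{w'}(\{Y\})$ lie between $\mathbb E_\omega o(z)_j$ and $\mathbb E_\omega o(z)_j+(\alpha|z|)^2/8$.

In both cases, $\Phi_{w'}(z)$ is within $\eta\alpha|z|/4$ of the sum of rounded values. The table entry with the type, size and sum of $\pi_u$ is therefore suitable, with $E_u=\eta\alpha|\pi_u|/2$.

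*Depth $i<L$.* Let $b_u$ be the least of the numbers $B2^{-j}$, $0\le j\le i$, that is at least the mass of $\pi_u$. Then $b_u\le\max(2\alpha|\pi_u|,B2^{-i})\le2B_i$, so $b_u$ is a scale. For two sets, abbreviate $W(x,z)=\operatorname{lse}(w'+o(x)+o(z))$.

First choose $f\in\mathcal F_{u1}$ satisfying (4) at scale $b_u$ for $x=\pi_{u2}$, and visit $u1$ with context $w'+f$. Applying (4) to $z_{u1}$ and to $\pi_{u1}$ gives
$$W(z_{u1},\pi_{u2})\le W(\pi_{u1},\pi_{u2})+E_{u1}+4\xi_ib_u.$$
Next choose $f'\in\mathcal F_{u2}$ satisfying (4) at scale $b_u$ for $x=z_{u1}$, and visit $u2$ with context $w'+f'$. In the same way,
$$W(z_{u1},z_{u2})\le W(z_{u1},\pi_{u2})+E_{u2}+4\xi_ib_u.$$
The gluing of $z_{u2}$ into $z_{u1}$ has the type and size of $\pi_u$, and no greater cost. It is a candidate for $\mathcal T(u,w')$. The entry kept for its type, size and rounded value is therefore suitable, with
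$$E_u=E_{u1}+E_{u2}+8\xi_ib_u+2\chi.$$

*Probability.* Each time a family is used, the context and the set to be sketched depend only on families used earlier in the visit. They are thus independent of the current family, and Lemma 15 applies. It is used fewer than $2^{L+1}$ times, so all uses succeed with probability at least $1/2$.

*Total error.* At each depth, the masses of the $\pi_u$ sum to at most $B$, so the $b_u$ sum to at most $3B$. The error at the empty address is at most
$$\frac{\eta B}2+24B\sum_{i\ge0}\xi_i+2^{L+1}\chi\le\Bigl(\frac12+\frac25+\frac1{10}\Bigr)\eta B=\eta B.\qquad\square$$
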